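\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\orth}{\operatorname{orth}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CRK}{C_{\mathrm{RK}}}

\title{A short proof of a corrected robust error bound for high-order\\ basis-update \& Galerkin integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis-update \& Galerkin (BUG) integrators compute low-rank solutions of matrix differential equations. Hauck, Kusch and Schotth\"ofer construct augmented and parallel BUG integrators from the stages of an explicit Runge--Kutta method of order $p$, and state an order $p$ error bound that is independent of small singular values. We give one short proof for both integrators. It rests on a single comparison between the Runge--Kutta stages and a Galerkin equation whose subspace contains them. For a smooth right-hand side with a small normal component, we obtain their bound for every tableau, provided that the stage truncation errors are at most $\vartheta/h$, where $\vartheta$ is the final truncation tolerance and $h$ is the step size. If the stages are instead truncated to the current rank, we obtain the bound for $p\le2$ and, under stage order conditions, for every $p$. Some such restriction is necessary: we show that the unrestricted statement is false for both integrators.
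\end{abstract}

\section{Introduction}

Dynamical low-rank approximation \cite{KL07} replaces the solution of a large matrix differential equation
\begin{equation}\label{eq:ode}
\dot A(t)=F(t,A(t)),\qquad A(t)\in\R^{m\times n},
\end{equation}
by a product $Y=USV^\top$, in which $U$ and $V$ have $r$ orthonormal columns. The product is driven by the component of $F$ tangent to the rank $r$ matrices. The tangent projector $P(Y)$ is determined by
\begin{equation}\label{eq:tangent}
Z-P(Y)Z=(I-UU^\top)Z(I-VV^\top).
\end{equation}
It varies rapidly when $S$ is close to singular. An error bound is therefore called \emph{robust} if its constants do not involve the singular values of $S$.

Robust bounds of first order are known for projector splitting \cite{LO14,KLW16} and for the fixed-rank, augmented and parallel BUG integrators \cite{CL22,CKL22,CKL24}. Second-order BUG integrators are analysed in \cite{CEKL24,K25}. Higher orders have been reached with low-rank versions of explicit Runge--Kutta methods. The analyses in \cite{KV19,ZH26,Z26b} depend on the accuracy of the individual stages, while the bound in \cite{NR26} retains a term for the truncation errors.

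Hauck, Kusch and Schotth\"ofer \cite{HKS26} use the Runge--Kutta stages only to generate bases, and then solve Galerkin equations in these bases. For their augmented and parallel integrators of order $p$, Theorem~1 of \cite{HKS26} states that
\begin{equation}\label{eq:target}
\|Y_k-A(t_k)\|\le C_0\delta+C_1h^p+C_2\eps+C_3k\vartheta,\qquad 0\le t_k=kh\le T,
\end{equation}
with robust constants. Here $\delta$ bounds the initial error, $\eps$ bounds the normal component of $F$, and $\vartheta$ is the tolerance of the truncation that ends each step. Their argument treats the two integrators separately. It uses five lemmas, a Taylor expansion of a residual, and a convergence theorem from \cite{KV19}.

The algorithm of \cite{HKS26} also truncates every stage, and the proof of Lemma~3 there identifies a stage with its truncation. This omission matters: \emph{the theorem is false as printed, and we prove a corrected version}. Our contributions are the following.
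\begin{itemize}
\item[(i)] For smooth $F$, we prove \eqref{eq:target} for both integrators and every tableau of order $p$, with one additional term proportional to the stage truncation error $\tau$ (Theorem~\ref{th:main}). The term is absorbed if $h\tau\le\vartheta$. The proof consists of two short lemmas and a block identity. Apart from Gronwall's inequality, it quotes only the classical local error bound for Runge--Kutta methods.
\item[(ii)] For stages truncated to the current rank, as in \cite[Algorithm~1]{HKS26}, the same argument gives \eqref{eq:target} when $p\le2$ or when the tableau satisfies stage order conditions. Such tableaux exist for every $p$ (Corollary~\ref{co:fixed}).
\item[(iii)] With that truncation, \eqref{eq:target} fails for the augmented integrator with the classical fourth-order tableau, and for the parallel integrator with a tableau of each order $p\ge6$ (Proposition~\ref{pr:counter}). The abstract basis conditions of \cite{HKS26} are not sufficient either (Remark~\ref{re:bases}).
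\end{itemize}

The idea behind our proof is familiar from Krylov methods, where a Galerkin projection reproduces any polynomial iteration that stays in its subspace \cite{S92}. It also uses the fact that Galerkin projection commutes with Runge--Kutta discretization \cite{CBA17}. Its closest precursors are Lemmas~3 and~4 of \cite{HKS26}, which compare Runge--Kutta stages for the substeps of the parallel integrator. The simplification comes from making this comparison once, for an arbitrary projector. All five differential equations in the analysis are then covered by the same estimate.

Sections~\ref{sec:rk} and~\ref{sec:bug} define the methods and state the theorem. The complete proof occupies Lemma~\ref{le:span} and Sections~\ref{sec:aug} and~\ref{sec:par}. Section~\ref{sec:fixed} treats truncation to the current rank, and Section~\ref{sec:end} concludes.

\section{Low-rank Runge--Kutta stages}\label{sec:rk}

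We describe one step, from $Y_0=U_0S_0V_0^\top$ at time $t_0$ to time $t_1=t_0+h$, with $h\le h_0$. Fix an explicit $s$-stage Runge--Kutta method of order $p$ with coefficients $a_{j\ell}$, $b_j$ and $c_j=\sum_\ell a_{j\ell}$. Put $t_{(j)}=t_0+c_jh$. Starting from $Y_{(1)}=Y_0$, the projected stages \cite{KV19,HKS26} are
\begin{equation}\label{eq:stages}
\begin{aligned}
\wt Y_{(j)}&=Y_0+h\sum_{\ell<j}a_{j\ell}\bar Z_\ell, &\qquad Y_{(j)}&=U_{(j)}S_{(j)}V_{(j)}^\top=[\![\wt Y_{(j)}]\!],\\
F_{(j)}&=F(t_{(j)},Y_{(j)}), & \bar Z_j&=P(Y_{(j)})F_{(j)}.
\end{aligned}
\end{equation}
Here $[\![\cdot]\!]$ is a truncated singular value decomposition. We allow any rule for choosing its rank, including no truncation at all. With $\|\cdot\|$ the Frobenius norm, we write
\[
\tau_j=\|Y_{(j)}-\wt Y_{(j)}\|,\qquad W=Y_0+h\sum_{j=1}^s b_j\bar Z_j .
\]
The matrix $W$ is used only in the analysis. The stages generate the nested bases
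\begin{equation}\label{eq:bases}
\begin{aligned}
\wh U_{(j)}&=\orth[U_0,\,F_{(1)}V_{(1)},\dots,F_{(j)}V_{(j)}],\\
\wh V_{(j)}&=\orth[V_0,\,F_{(1)}^\top U_{(1)},\dots,F_{(j)}^\top U_{(j)}],
\end{aligned}
\qquad 0\le j\le s,
\end{equation}
where $\orth$ returns an orthonormal basis of the column span. If stage $j$ retains zero singular values, their singular vectors are taken from the ranges of $\wh U_{(j-1)}$ and $\wh V_{(j-1)}$, as in the implementation of \cite{HKS26}.

\section{High-order BUG integrators}\label{sec:bug}

\begin{assumptions}\label{as}
The following hold on a time interval containing $[0,T]$ and all stage times.
\begin{enumerate}[label=A\arabic*]
\item $F(t,\cdot)$ has Lipschitz constant $L$.
\item $\|F(t,Z)\|\le B$ for all $Z$.
\item $\|F(t,Y)-P(Y)F(t,Y)\|\le\eps_r$ for all $Y$ of rank $r$.
\item The initial error satisfies $\|Y_0-A(0)\|\le\delta$.
\item The derivatives of $F$ up to order $p$ are continuous and bounded by $B_p$.
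\end{enumerate}
\end{assumptions}

By continuity, A3 extends to factorizations with a singular $r\times r$ factor $S$. Since the integrators adapt the rank, we let $\eps$ be the largest $\eps_r$ among the ranks used for the stages. If all stages have rank $r$, then $\eps=\eps_r$.

A1--A4 are the assumptions of \cite{HKS26}. A5 spells out the smoothness under which a Runge--Kutta method has its order; see Remark~\ref{re:smooth}. The classical result \cite[Theorem~II.3.1]{HNW93} is the following. If $f$ has continuous bounded derivatives up to order $p$, then one step of size $h\le h_0$ for $\dot x=f(t,x)$ has error at most $Ch^{p+1}$. The constant depends only on the tableau, on $h_0$, and on the bounds for $f$ and these derivatives.

For an orthogonal projector $\Pi$ on $\R^{m\times n}$, let $X_\Pi$ solve the Galerkin equation
\begin{equation}\label{eq:gal}
\dot X_\Pi(t)=\Pi F(t,X_\Pi(t)),\qquad X_\Pi(t_0)=Y_0 .
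\end{equation}
In particular, $X_\id$ is the exact solution of \eqref{eq:ode} through $Y_0$. Applying the constant projector $\Pi$ increases neither the bound for $F$ nor the bounds for its derivatives. Hence there is one constant $\CRK$, independent of $\Pi$, $t_0$ and $Y_0$, such that
\begin{equation}\label{eq:rk}
\text{one Runge--Kutta step for \eqref{eq:gal} has error at most }\CRK h^{p+1}.
\end{equation}

\subsection{Augmented BUG integrators}

The augmented integrator takes $\bar U=\wh U_{(s)}$ and $\bar V=\wh V_{(s)}$, solves
\[
\dot{\bar S}=\bar U^\top F(t,\bar U\bar S\bar V^\top)\bar V,\qquad \bar S(t_0)=\bar U^\top Y_0\bar V,
\]
and sets $\wh Y_1=\bar U\bar S(t_1)\bar V^\top$. The new value $Y_1$ is the truncation of $\wh Y_1$ to the smallest rank for which $\|Y_1-\wh Y_1\|\le\vartheta$.

We need one property of the bases. It is essentially \cite[Lemma~1]{HKS26}, and we include the proof.

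\begin{lemma}\label{le:span}
For $1\le j\le s$, the columns of $U_{(j)}$ lie in the range of $\wh U_{(j-1)}$, and the columns of $\bar Z_j$ lie in the range of $\wh U_{(j)}$. The same holds for $V_{(j)}$ and $\bar Z_j^\top$ with the bases $\wh V_{(j-1)}$ and $\wh V_{(j)}$.
\end{lemma}

\begin{proof}
The first claim is clear for $j=1$. By \eqref{eq:tangent}, the columns of $\bar Z_j$ are combinations of those of $U_{(j)}$ and $F_{(j)}V_{(j)}$, so the first claim for $j$ implies the second. The second claim for $1,\dots,j$ puts the columns of $\wt Y_{(j+1)}$, and hence its retained left singular vectors, in the range of $\wh U_{(j)}$. This completes the induction. Transposition gives the remaining claims.
\end{proof}

\subsection{Parallel BUG integrators}

The parallel integrator takes $\wh U_0=\wh U_{(s-1)}$ and $\wh V_0=\wh V_{(s-1)}$ and solves three independent equations,
\begin{equation}\label{eq:kls}
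\begin{aligned}
\dot K&=F(t,K\wh V_0^\top)\wh V_0, & K(t_0)&=Y_0\wh V_0,\\
\dot{\mathsf L}&=F(t,\wh U_0\mathsf L^\top)^\top\wh U_0, & \mathsf L(t_0)&=Y_0^\top\wh U_0,\\
\dot{\bar S}&=\wh U_0^\top F(t,\wh U_0\bar S\wh V_0^\top)\wh V_0,\qquad & \bar S(t_0)&=\wh U_0^\top Y_0\wh V_0 .
\end{aligned}
\end{equation}
Let $P_U=\wh U_0\wh U_0^\top$ and $P_V=\wh V_0\wh V_0^\top$. With $\wt U_2=\orth((I-P_U)K(t_1))$ and $\wt V_2=\orth((I-P_V)\mathsf L(t_1))$, the integrator forms
\begin{equation}\label{eq:assemble}
\wh Y_1=[\wh U_0,\wt U_2]
\begin{pmatrix}\bar S(t_1)&\mathsf L(t_1)^\top\wt V_2\\ \wt U_2^\top K(t_1)&0\end{pmatrix}
[\wh V_0,\wt V_2]^\top .
\end{equation}
It then truncates $\wh Y_1$ to $Y_1$ as above.

\subsection{Robust error bound}

Put $a=\max_{j,\ell}|a_{j\ell}|$ and $\kappa=(1+h_0La)^{s-1}\sum_j|b_j|$.

\begin{theorem}[Robust error bound]\label{th:main}
Let Assumptions~\ref{as} hold, and let $\tau$ bound the stage truncation errors in all steps. Then the augmented and the parallel integrator satisfy
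\begin{equation}\label{eq:main}
\|Y_k-A(t_k)\|\le e^{LT}\Bigl(\delta+4kh\bigl(\CRK h^p+\kappa\eps+\kappa L\tau\bigr)+k\vartheta\Bigr),\qquad 0\le kh\le T.
\end{equation}
In particular, if $h\tau\le\vartheta$, then \eqref{eq:target} holds with
\[
C_0=e^{LT},\qquad C_1=4Te^{LT}\CRK,\qquad C_2=4Te^{LT}\kappa,\qquad C_3=e^{LT}(1+4\kappa L).
\]
\end{theorem}

Thus \eqref{eq:target} holds unchanged if $\vartheta$ bounds every truncation error of a step and $h\le1$. It also holds if the stages are not truncated, which is how the parallel integrator is run in \cite[Section~8.1]{HKS26}. In both cases $\eps$ refers to the stage ranks that actually occur.

\begin{remark}\label{re:smooth}
The proof of Theorem~\ref{th:main} uses A2 and A5 only through \eqref{eq:rk}. Section~5 of \cite{HKS26} also uses \eqref{eq:rk}, for \eqref{eq:ode} and for \eqref{eq:kls}, although the theorem there lists only $p$-th derivatives of the solution among the sources of its constants.

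That list does not suffice. Let $\phi\ge0$ be smooth and $1$-periodic, with mean one and zeros at all $c_j$. Take $F(t,y)=h^{p-1}\phi(t/h)Jy$ near the unit circle of $\R^{2\times1}$, where $J$ is the rotation by a right angle. The derivatives of the solutions up to order $p$ are bounded uniformly in $h$. All $F_{(j)}$ vanish and $y^\top Jy=0$, so the augmented integrator does not move. The exact solution, however, turns by the angle $h^{p-1}$ in $1/h$ steps.
\end{remark}

\section{Robust error bound for the augmented BUG integrator}\label{sec:aug}

The following lemma contains all of the local analysis for both integrators. Set
\[
\mu=h\bigl(\CRK h^p+\kappa\eps+\kappa L\tau\bigr).
\]

\begin{lemma}[Galerkin comparison]\label{le:key}
If an orthogonal projector $\Pi$ satisfies $\Pi Y_{(j)}=Y_{(j)}$ for $j=1,\dots,s$, then
\[
\|X_\Pi(t_1)-\Pi W\|\le\mu .
\]
\end{lemma}

\begin{proof}
Apply the Runge--Kutta method to \eqref{eq:gal}. Its stages are
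\[
X_j=Y_0+h\sum_{\ell<j}a_{j\ell}G_\ell,\qquad G_j=\Pi F(t_{(j)},X_j).
\]
Put $e_j=\|G_j-\Pi\bar Z_j\|$. Since $\Pi$ fixes $Y_{(j)}$ and $Y_{(1)}=Y_0$, applying it to \eqref{eq:stages} gives
\[
X_j-Y_{(j)}=h\sum_{\ell<j}a_{j\ell}(G_\ell-\Pi\bar Z_\ell)+\Pi(\wt Y_{(j)}-Y_{(j)}).
\]
By A1 and A3,
\begin{equation}\label{eq:rec}
e_j\le L\|X_j-Y_{(j)}\|+\|F_{(j)}-\bar Z_j\|\le\eps+L\tau_j+hL\sum_{\ell<j}|a_{j\ell}|\,e_\ell .
\end{equation}
Induction yields $e_j\le(1+hLa)^{j-1}(\eps+L\tau)$. The Runge--Kutta result $Y_0+h\sum_jb_jG_j$ differs from $\Pi W$ by at most $h\sum_j|b_j|e_j$. Together with \eqref{eq:rk}, this gives
\begin{equation}\label{eq:weighted}
\|X_\Pi(t_1)-\Pi W\|\le\CRK h^{p+1}+h\sum_{j=1}^s|b_j|\,e_j\le\mu. \qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for the augmented integrator]
(a) Let $\Pi Z=\bar U\bar U^\top Z\bar V\bar V^\top$. By Lemma~\ref{le:span}, $\Pi$ fixes every $Y_{(j)}$ and every $\bar Z_j$, and hence $W$. Moreover, $\wh Y_1=X_\Pi(t_1)$. Lemma~\ref{le:key} therefore gives $\|\wh Y_1-W\|\le\mu$.

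(b) The rest of the proof uses only the weaker estimate
\begin{equation}\label{eq:three}
\|\wh Y_1-W\|\le3\mu .
\end{equation}
Lemma~\ref{le:key} with $\Pi=\id$ gives $\|X_\id(t_1)-W\|\le\mu$, so that $\|Y_1-X_\id(t_1)\|\le4\mu+\vartheta$. By A1 and Gronwall's inequality, the distance between two solutions of \eqref{eq:ode} grows by at most the factor $e^{Lh}$ in one step. The errors $E_k=\|Y_k-A(t_k)\|$ thus satisfy
\[
E_{k+1}\le e^{Lh}E_k+4\mu+\vartheta,\qquad E_0\le\delta .
\]
Hence $E_k\le e^{LT}(\delta+4k\mu+k\vartheta)$, which is \eqref{eq:main}.
\end{proof}

\section{Robust error bound for the parallel BUG integrator}\label{sec:par}

\begin{proof}[Proof of Theorem~\ref{th:main} for the parallel integrator]
By part (b) above, it suffices to show \eqref{eq:three}. Lemma~\ref{le:span} gives $P_UU_{(j)}=U_{(j)}$ and $P_VV_{(j)}=V_{(j)}$ for all $j\le s$. The three projectors
\[
Z\mapsto ZP_V,\qquad Z\mapsto P_UZ,\qquad Z\mapsto P_UZP_V
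\]
therefore fix all stages. By \eqref{eq:kls}, their Galerkin solutions at $t_1$ are
\[
X_K=K(t_1)\wh V_0^\top,\qquad X_L=\wh U_0\mathsf L(t_1)^\top,\qquad X_S=\wh U_0\bar S(t_1)\wh V_0^\top .
\]
We have $\wt U_2\wt U_2^\top K(t_1)=(I-P_U)K(t_1)$, and likewise for $\mathsf L(t_1)$. Multiplying out \eqref{eq:assemble} gives
\begin{equation}\label{eq:blocks}
\wh Y_1=X_S+(I-P_U)X_K+X_L(I-P_V).
\end{equation}
By \eqref{eq:tangent}, each $\bar Z_j$ is the sum of a matrix with columns in the range of $U_{(j)}$ and a matrix with rows in the range of $V_{(j)}$. Thus $(I-P_U)W(I-P_V)=0$, and subtracting the other three blocks of $W$ from \eqref{eq:blocks} leaves
\[
\wh Y_1-W=(X_S-P_UWP_V)+(I-P_U)(X_K-WP_V)+(X_L-P_UW)(I-P_V).
\]
Each of the three terms has norm at most $\mu$ by Lemma~\ref{le:key}.
\end{proof}

\begin{remark}
The Runge--Kutta method in Lemma~\ref{le:key} is only a device of the proof. The reduced equations may be solved by any method. If its error per step is at most $\eta$, the right-hand side of \eqref{eq:three} increases by $3\eta$, and that of \eqref{eq:main} by $3e^{LT}k\eta$.
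\end{remark}

\section{Stages truncated to the current rank}\label{sec:fixed}

We now suppose that each stage is truncated to the rank $r$ of the current approximation, as in \cite[Algorithm~1]{HKS26}. Then $\tau$ can be of size $h^2$ even if $\eps=0$. Nothing in this section is needed for Theorem~\ref{th:main}.

\subsection{Tableaux that retain their order}

Following Zhang and Hu \cite[Theorem~5.1]{ZH26}, we assign to the stages integers $q_j\in\{1,\dots,p\}$ such that
\begin{equation}\label{eq:stageorder}
\sum_{\ell<j}a_{j\ell}c_\ell^{\,i-1}=\frac{c_j^{\,i}}{i}\quad(1\le i\le q_j),\qquad q_\ell\ge q_j-1\quad\text{whenever }a_{j\ell}\ne0 .
\end{equation}
Let $q=\min\{q_j:b_j\neq0\}$. The choice $q_j\equiv1$ is always possible, and one may always take $q_1=p$. The stage induction below follows \cite{ZH26}. Estimates like \eqref{eq:dist} appear in \cite{KV19,ZH26}.

\begin{corollary}\label{co:fixed}
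Let Assumptions~\ref{as} hold, and let the stages be truncated to the current rank. Then both integrators satisfy \eqref{eq:target} with $h^{\min(p,q+1)}$ in place of $h^p$. The constants depend only on $L$, $B$, $B_p$, $T$, $h_0$ and the tableau. In particular, \eqref{eq:target} holds unchanged if $p\le2$ or $q\ge p-1$.
\end{corollary}

\begin{proof}
Write $X=X_\id$, and let $d(t)$ be the distance from $X(t)$ to the matrices of rank at most $r$. We first show that
\begin{equation}\label{eq:dist}
d(t)\le\eps\,|t-t_0|\,e^{L|t-t_0|}.
\end{equation}
Fix $t\ge t_0$, and let $Y=USV^\top$ be a rank $r$ truncation of $X(t)$. The matrix $N=X(t)-Y=(I-UU^\top)X(t)$ satisfies $P(Y)N=0$. Moreover, $d(t')\le\|(I-UU^\top)X(t')\|$, with equality at $t'=t$. The upper right derivative of $d^2/2$ at $t$ is therefore at most
\[
\langle N,F(t,X(t))\rangle=\langle N,F(t,X(t))-F(t,Y)\rangle+\langle N,F(t,Y)\rangle\le Ld(t)^2+\eps d(t).
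\]
Apply Gronwall's inequality to $(d^2+\eta^2)^{1/2}$ and let $\eta\to0$. Since $d(t_0)=0$, this proves \eqref{eq:dist} for $t\ge t_0$. Time reversal covers $t<t_0$.

Next let $\Delta_j=\|\wt Y_{(j)}-X(t_{(j)})\|$. Optimality of the truncation gives $\tau_j\le\Delta_j+d(t_{(j)})$. Taylor expansion and the first condition in \eqref{eq:stageorder} give
\[
X(t_{(j)})=Y_0+h\sum_{\ell<j}a_{j\ell}F(t_{(\ell)},X(t_{(\ell)}))+O(h^{q_j+1}).
\]
Comparing with \eqref{eq:stages}, we obtain
\[
\Delta_j\le h\sum_{\ell<j}|a_{j\ell}|\bigl(\eps+L\Delta_\ell+L\tau_\ell\bigr)+O(h^{q_j+1}).
\]
By induction and the second condition in \eqref{eq:stageorder}, $\Delta_j+\tau_j=O(h\eps+h^{q_j+1})$. The same induction in \eqref{eq:rec} gives $e_j=O(\eps+h^{q_j+1})$. By the first inequality in \eqref{eq:weighted}, Lemma~\ref{le:key} then holds with $\mu=O(h\eps+h^{p+1}+h^{q+2})$. Sections~\ref{sec:aug} and~\ref{sec:par} apply with this value of $\mu$.
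\end{proof}

Heun's third-order method and Merson's fourth-order method admit $q=p-1$ \cite[Corollary~5.2]{ZH26}. For any $p\ge2$, so does Picard iteration on $p$ distinct nodes in $[0,1]$. Its first level of stages consists of Euler steps to the nodes. For $2\le i\le p-1$, level $i$ integrates the interpolant of the slopes of level $i-1$ from $0$ to each node. The weights $b_j$ integrate the interpolant of level $p-1$ over $[0,1]$. Each level gains one order, so the method has order $p$, and the stages of level $i$ admit $q_j=i$.

\subsection{Counterexamples}

Zhang and Hu \cite[Section~6.2]{ZH26} observed numerically that the classical fourth-order tableau loses order in a projector-splitting method when small singular values are present. We use a right-hand side of the same type as theirs. A different counterexample, for Strang splitting, is given in \cite{Z26a}.

In our example, the discretization error of a stage creates a spurious singular value of size $h^2$. The truncation keeps it and discards a true one.

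\begin{proposition}\label{pr:counter}
There is a field $F$ on $\R^{5\times5}$ that satisfies A1--A3 and A5 for every $p$, with $\eps_r=0$ for all $r$, and has the following properties. Let the stages be truncated to the current rank, and let $h$ be small enough.
\begin{enumerate}[label=(\alph*)]
\item Take the classical fourth-order tableau, $h=1/k$ and $\vartheta\le h^5$. For some $Y_0=A(0)$ of rank two, the augmented integrator has $\|Y_k-A(1)\|\ge ch^3$.
\item Take the extrapolated Euler tableau of order $p\ge6$ and $\vartheta\le h^p$. For some $Y_0=A(0)$ of rank two, the parallel integrator has $\|Y_1-A(h)\|\ge ch^5$.
\end{enumerate}
The constant $c>0$ is independent of $h$, whereas \eqref{eq:target} would give $O(h^4)$ in (a) and $O(h^p)$ in (b).
\end{proposition}

The initial values depend on $h$ only through their second singular value, on which the constants of a robust bound may not depend.

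\begin{proof}
Let
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\Omega=\diag(J,0)\in\R^{3\times3},\qquad M=\diag(J,\Omega),\qquad F(Y)=MY+YM^\top .
\]
To obtain A2, multiply $F$ by a smooth scalar cutoff equal to one for $\|Y\|\le2$. It plays no role below. By \eqref{eq:tangent}, the normal component vanishes at every $Y$, so $\bar Z_j=F_{(j)}$.

Consider a step from $Y_0=\diag(uu^\top,\sigma ww^\top)$, where $\sigma>0$ and $u\in\R^2$, $w\in\R^3$ are unit vectors with $\rho=\|\Omega w\|>0$. Put $\xi=\Omega w/\rho$. We make two observations.

First, the map $\mathcal LX=JX+XJ^\top$ annihilates $I$. On the plane of symmetric traceless $2\times2$ matrices, identified with $\mathbb C$, it acts as multiplication by $2\mathrm i$. The matrix $2uu^\top-I$ lies in this plane and has eigenvalues $\pm1$. For a real polynomial $\pi$ with $\pi(0)=1$, it follows that
\begin{equation}\label{eq:eig}
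\pi(h\mathcal L)(uu^\top)\ \text{ is symmetric with eigenvalues }\ \tfrac12\bigl(1\pm|\pi(2\mathrm ih)|\bigr).
\end{equation}

Second, the bases $\wh U_{(1)}$ and $\wh V_{(1)}$ both span $\mathcal E=\R^2\oplus\spn\{w,\xi\}$. A stage whose columns and rows lie in $\R^2\oplus\spn\{w\}$ does not enlarge them, because $F$ maps it to a matrix with columns and rows in $\mathcal E$. The compression of $M$ to $\mathcal E$ is $\diag(J,\rho(\xi w^\top-w\xi^\top))$. Hence the Galerkin solution with both bases spanning $\mathcal E$ is, after one step,
\begin{equation}\label{eq:circle}
\diag(u'u'^\top,\sigma w'w'^\top),\qquad u'=e^{hJ}u,\qquad w'=\cos(\rho h)\,w+\sin(\rho h)\,\xi .
\end{equation}
The exact solution has $e^{h\Omega}w$ in place of $w'$. In both parts we start from $u=(1,0)^\top$ and $w=(1,0,1)^\top/\sqrt2$.

(a) Take $\sigma=h^2/8$. The upper block of $\wt Y_{(2)}$ is given by \eqref{eq:eig} with $\pi(z)=1+z/2$, for which $|\pi(2\mathrm ih)|^2=1+h^2$. Its singular values are $1+O(h^2)$ and $h^2/4+O(h^4)$. The lower block has norm $\sigma(1+O(h))$, so truncation to rank two deletes the lower block and keeps the upper one.

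It follows that $\wt Y_{(3)}$ has lower block $\sigma ww^\top$. Its upper block corresponds to $\pi(z)=1+z/2+z^2/4$, for which $|\pi(2\mathrm ih)|^2=1-h^2+h^4$. The smaller singular value is again $h^2/4+O(h^4)$, and the lower block is deleted again. Finally, $\wt Y_{(4)}$ has lower block $\sigma ww^\top$. Thus stages $2$, $3$ and $4$ do not enlarge the bases, and $\wh Y_1$ is \eqref{eq:circle}. The final truncation keeps rank two, since $\vartheta<\sigma$.

The result has the same form as $Y_0$, and the estimates are uniform in $u$ and $w$, so the argument applies to every step. As $\xi_3=0$, each step multiplies $w_3$ by $\cos(\rho h)$. In particular $\rho=(1-w_3^2)^{1/2}\ge1/\sqrt2$ throughout. After $k=1/h$ steps, the $(5,5)$ entry of $Y_k$ is at most
\[
\frac\sigma2\cos^{2k}\bigl(h/\sqrt2\bigr)=\frac\sigma2\Bigl(1-\frac h2+O(h^2)\Bigr).
\]
The same entry of $A(t)$ is constant and equals $\sigma/2$. The error is therefore at least $h^3/32+O(h^4)$.

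(b) The extrapolated Euler method combines the results of $\nu$ Euler steps of size $h/\nu$, for $\nu=1,\dots,p$. It is an explicit Runge--Kutta method of order $p$ \cite[Section~II.9]{HNW93}. Its stages other than $Y_0$ are the intermediate Euler iterates, indexed by $1\le i<\nu\le p$.

Take $\sigma=h^2/(2p^2)$. We show by induction on $i$ that each of these stages loses its lower block. Before truncation, stage $(\nu,i)$ has a lower block of norm $\sigma(1+O(h))$, and its upper block corresponds to $\pi(z)=(1+z/\nu)^i$. By \eqref{eq:eig}, both singular values of the upper block are at least
\[
\tfrac12\bigl((1+4h^2/\nu^2)^{i/2}-1\bigr)\ge h^2/p^2+O(h^4).
\]
The truncation therefore keeps exactly the upper block, as claimed.

Hence $\wh U_0$ and $\wh V_0$ span $\mathcal E$, and \eqref{eq:blocks} shows that $P_U\wh Y_1P_V$ is \eqref{eq:circle}. Here $\rho=1/\sqrt2$, $\xi=(0,1,0)^\top$ and $e^{h\Omega}w=(\cos h,\sin h,1)^\top/\sqrt2$. Multiplying the lower block of $\wh Y_1-A(h)$ by $w^\top$ on the left and $\xi$ on the right gives
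\[
\sigma\cos(\rho h)\sin(\rho h)-\sigma\,\frac{1+\cos h}{2}\,\frac{\sin h}{\sqrt2}=\frac{\sigma h^3}{12\sqrt2}+O(\sigma h^5).
\]
This is of exact order $h^5$, and the final truncation changes it by at most $\vartheta=O(h^6)$.
\end{proof}

\begin{remark}\label{re:bases}
Section~3.1 of \cite{HKS26} allows the augmented integrator to use any bases that represent $Y_0$ exactly (P1) and represent $X_\id(t_1)$ up to $O(h^{p+1}+h\eps)$ (P2). These conditions do not imply \eqref{eq:target}, because they say too little about the solution inside the step.

For example, take $F(t,y)=(y_3,1,t)^\top$ on $\R^{3\times1}$, cut off for large $y$, so that $\eps=0$. The solution through $(1,0,0)^\top$ is $y(t)=(1+t^3/6,\,t,\,t^2/2)^\top$. The plane spanned by $(1,0,0)^\top$ and $(0,1,h/2)^\top$ contains $y(0)$ and $y(h)$, so P1 and P2 hold for every $p$. The Galerkin solution in this plane has third component $ht/2+O(h^4)$. Its first component at $t=h$ is therefore $1+h^3/4+O(h^5)$. The error after one step is of exact order $h^3$, which contradicts \eqref{eq:target} for $p\ge4$ and $\vartheta\le h^p$.

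A sufficient replacement for P1 is that the bases represent all stages $Y_{(j)}$. Two applications of Lemma~\ref{le:key} then bound $\|X_\Pi(t_1)-X_\id(t_1)\|$ by $2\mu$ plus the error in P2.
\end{remark}

\section{Summary and conclusion}\label{sec:end}

A Galerkin equation whose subspace contains the Runge--Kutta stages reproduces the projection of the Runge--Kutta step, up to the local error of the method, the normal component and the stage truncation error. For smooth right-hand sides, this one fact gives the robust error bound for both the augmented and the parallel BUG integrator.

The bound of \cite{HKS26} holds for every tableau if the stage truncation errors are at most $\vartheta/h$. With truncation to the current rank, it holds for $p\le2$ and for tableaux with sufficiently accurate stages, and it fails in general. We have not classified the remaining tableaux. In particular, we leave open whether the parallel integrator with the classical fourth-order tableau has robust order four under that truncation.

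\begin{thebibliography}{99}

\bibitem{CBA17} K.~Carlberg, M.~Barone, H.~Antil. Galerkin v.\ least-squares Petrov--Galerkin projection in nonlinear model reduction. \emph{J. Comput. Phys.} 330 (2017), 693--734.

\bibitem{CEKL24} G.~Ceruti, L.~Einkemmer, J.~Kusch, C.~Lubich. A robust second-order low-rank BUG integrator based on the midpoint rule. \emph{BIT} 64 (2024), 30.

\bibitem{CKL22} G.~Ceruti, J.~Kusch, C.~Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. \emph{BIT} 62 (2022), 1149--1174.

\bibitem{CKL24} G.~Ceruti, J.~Kusch, C.~Lubich. A parallel rank-adaptive integrator for dynamical low-rank approximation. \emph{SIAM J. Sci. Comput.} 46 (2024), B205--B228.

\bibitem{CL22} G.~Ceruti, C.~Lubich. An unconventional robust integrator for dynamical low-rank approximation. \emph{BIT} 62 (2022), 23--44.

\bibitem{HNW93} E.~Hairer, S.~P.~N{\o}rsett, G.~Wanner. \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}. 2nd ed., Springer, 1993.

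\bibitem{HKS26} C.~Hauck, J.~Kusch, S.~Schotth\"ofer. High-order robust basis-update \& Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749, 2026.

\bibitem{KLW16} E.~Kieri, C.~Lubich, H.~Walach. Discretized dynamical low-rank approximation in the presence of small singular values. \emph{SIAM J. Numer. Anal.} 54 (2016), 1020--1038.

\bibitem{KV19} E.~Kieri, B.~Vandereycken. Projection methods for dynamical low-rank approximation of high-dimensional problems. \emph{Comput. Methods Appl. Math.} 19 (2019), 73--92.

\bibitem{KL07} O.~Koch, C.~Lubich. Dynamical low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 434--454.

\bibitem{K25} J.~Kusch. Second-order robust parallel integrators for dynamical low-rank approximation. \emph{BIT} 65 (2025), 31.

\bibitem{LO14} C.~Lubich, I.~V.~Oseledets. A projector-splitting integrator for dynamical low-rank approximation. \emph{BIT} 54 (2014), 171--188.

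\bibitem{NR26} F.~Nobile, S.~Riffaud. High-order BUG dynamical low-rank integrators based on explicit Runge--Kutta methods. \emph{J. Sci. Comput.} 107 (2026), 102.

\bibitem{S92} Y.~Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. \emph{SIAM J. Numer. Anal.} 29 (1992), 209--228.

\bibitem{Z26a} S.~Zhang. A counterexample to robust second-order convergence of the Strang projector-splitting integrator. arXiv:2608.12893, 2026.

\bibitem{Z26b} S.~Zhang. Robust high-order BUG integrators without basis augmentation. arXiv:2611.15175, 2026.

\bibitem{ZH26} S.~Zhang, J.~Hu. Robust high-order projector-splitting integrators. arXiv:2608.17157, 2026.

\end{thebibliography}

\end{document}
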